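\documentclass{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{enumitem}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\xhdr}[1]{\vspace{2mm}\noindent{{\bf #1.}}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ucal}{\mathcal{U}}

\title{Finding Counterfactually Optimal Action Sequences\\Is Hard on the Real Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
After a course of treatment has gone badly, a doctor may wish to know which changes to it would have helped the patient the most.
Tsirtsis and Gomez-Rodriguez formulated this question for continuous states, using bijective structural causal models, and proved that it is NP-hard.
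Their reduction uses two-dimensional states, a reward function built anew for each instance, and two auxiliary lemmas.
In this paper, we give a proof of a few lines that needs only the scalar dynamics $s \mapsto \pm s+u$ and the fixed reward $\max(0,1-|s|)$.
The same construction shows that, unless $\mathrm{P}=\mathrm{NP}$, no polynomial time algorithm achieves any positive approximation ratio.
We also condense the proof of their companion theorem, which guarantees that their $A^*$ method finds an optimal solution.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
Would a different dose on the second day have shortened a hospital stay?
Among all small revisions of the treatment, which one would have worked best?
A structural causal model (SCM)~\cite{pearl} gives such questions a precise meaning: one infers the random disturbances behind the observed episode and replays the episode with the same disturbances and other actions.
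For Markov decision processes with finitely many states, this approach was developed by Oberst and Sontag~\cite{oberst} and by Tsirtsis et al.~\cite{discrete}, who optimize over the revisions in polynomial time.

The closest work to this paper is that of Tsirtsis and Gomez-Rodriguez~\cite{source}, who show that the problem is NP-hard when states are continuous.
They reduce from the partition problem~\cite{karp} by storing the input numbers in the disturbances of an episode, so that its last counterfactual state reveals whether the actions split the numbers evenly.
We keep this plan.
The obstacle is that the same reward function is applied at every time step, whereas only the last state should count.
In~\cite{source}, a second state coordinate carries the next input number and switches off an instance-dependent penalty until the end.
One lemma then establishes that this model is Lipschitz-continuous, and another tracks its trajectories.

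Here, we remove the obstacle by editing the list of numbers.
A large number placed at the front keeps the state away from the only region with a nonzero reward, and a second copy placed at the back allows it to return.
With this padding, the model only has to choose signs and recognize zero.
Appendix~\ref{app:related} discusses further related work, including an earlier use of such padding.

\xhdr{Our contributions}
Working with the definitions of~\cite{source}, we obtain the following results:
\begin{enumerate}[label=(\roman*),leftmargin=0.8cm,noitemsep]
    \item We give a short proof of the hardness theorem, whose only external ingredient is the NP-completeness of the partition problem.
    It applies to a single model with one state variable, two actions, additive noise and all Lipschitz constants equal to $1$.
    \item We deduce that the problem is hard to approximate, both multiplicatively and additively.
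    Hence, the approximation algorithms proposed as future work in~\cite{source} will require further assumptions.
    \item We prove the guarantee for the $A^*$ method of~\cite{source} directly from the formula for its heuristic.
    This part shortens the original argument and does not change its idea.
\end{enumerate}

\section{A Causal Model of an Observed Episode}
\label{sec:model}
We recall the setting of~\cite{source}.
A process with horizon $T$ has states in $\Scal=\RR^D$, actions in a finite set $\Acal$ and a reward function $R:\Scal\times\Acal\to\RR$.
A possibly randomized policy selects each action $A_t$ from the current state $S_t$, and the next state is
\begin{equation*}
    S_{t+1} := g_S(S_t,A_t,U_t),
\end{equation*}
where the $U_t\in\Ucal$ are independent noise variables and $g_S$ is continuous in the noise.
The model is required to have the following two properties.

\begin{definition}\label{def:lipschitz}
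The SCM is Lipschitz-continuous if each map $s\mapsto g_S(s,a,u)$ has a Lipschitz constant $K_{a,u}$ and each map $s\mapsto R(s,a)$ has a Lipschitz constant $C_a$, in the Euclidean norm.
\end{definition}

\begin{definition}\label{def:bijective}
The SCM is bijective if each map $u\mapsto g_S(s,a,u)$ is a bijection from $\Ucal$ to $\Scal$.
\end{definition}

By bijectivity, an observed episode $\tau=\{(s_t,a_t)\}_{t=0}^{T-1}$ determines its noise values $u_0,\ldots,u_{T-2}$ through the equations $s_{t+1}=g_S(s_t,a_t,u_t)$.
Alternative actions $a'_0,\ldots,a'_{T-1}$ therefore produce exactly one counterfactual episode $\tau'$, with states
\begin{equation}\label{eq:replay}
    s'_0=s_0, \qquad s'_{t+1}=g_S(s'_t,a'_t,u_t) \quad \text{for } 0\leq t\leq T-2.
\end{equation}
Neither the policy nor the distribution of the noise enters Eq.~\ref{eq:replay}.
We take the SCM as given throughout, so the separate question of identifying it from data plays no role.

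\section{Problem statement and hardness}
\label{sec:problem}
Given a Lipschitz-continuous bijective SCM, an episode $\tau$ and a budget $k$, the task is to find the best counterfactual outcome that at most $k$ action changes can produce:
\begin{equation}\label{eq:statement}
    \underset{a'_0,\ldots,a'_{T-1}\in\Acal}{\text{maximize}} \quad o^+(\tau'):=\sum_{t=0}^{T-1}R(s'_t,a'_t)
    \qquad \text{subject to} \quad |\{t : a'_t\neq a_t\}|\leq k.
\end{equation}
Numbers in the input are written in binary.
All of our hard instances share the model
\begin{equation}\label{eq:model}
    \Scal=\Ucal=\RR, \qquad \Acal=\{-1,1\}, \qquad g_S(s,a,u)=as+u, \qquad R(s,a)=\max(0,1-|s|).
\end{equation}
Here, $g_S$ is a translation in $u$ and an isometry in $s$, and $R$ is a composition of $1$-Lipschitz functions.
Thus, Definitions~\ref{def:lipschitz} and~\ref{def:bijective} hold with $K_{a,u}=C_a=1$.
For definiteness, let $S_0$ and the $U_t$ be standard normal and let the policy be uniformly random, so that every episode lies in the support of the model.

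The first sentence of the next statement is the hardness theorem of~\cite[Section 3]{source}, and the second strengthens it.\footnote{Complete proofs of all statements are given in Appendix~\ref{app:proofs}.}

\begin{theorem}\label{thm:hardness}
Solving Eq.~\ref{eq:statement} is NP-hard.
This remains true when the model is fixed to be that of Eq.~\ref{eq:model} and all observed states are integers.
\end{theorem}

The idea is that the counterfactual states of this model are signed sums of the initial state and the noise values.
Given a partition instance $v_1,\ldots,v_n$, we let these be $M,v_1,\ldots,v_n,M$, where $M$ exceeds the total of the $v_i$.
Only the second $M$ can cancel the first.
Consequently, a reward can be collected only in the last time step, and only if the signed $v_i$ also cancel.

Since the optimum is zero whenever no partition exists, the reduction has a gap, and appending zeros to the list widens that gap to almost the entire horizon.

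\begin{corollary}\label{cor:approx}
Fix $\varepsilon\in(0,1)$, and let $\mathrm{OPT}$ denote the optimal value of Eq.~\ref{eq:statement} under the model of Eq.~\ref{eq:model}.
Unless $\mathrm{P}=\mathrm{NP}$, neither of the following can be guaranteed by a polynomial time algorithm:
(i) an outcome of at least $\rho\cdot\mathrm{OPT}$, where $\rho>0$ may depend on the instance;
(ii) an outcome of at least $\mathrm{OPT}-(1-\varepsilon)T$.
\end{corollary}

For comparison, the rewards lie in $[0,1]$, so every feasible sequence has an outcome of at least $\mathrm{OPT}-T$.

\section{Certifying the optimality of A* search}
\label{sec:astar}
We now return to an arbitrary Lipschitz-continuous bijective SCM and describe the exact method of~\cite[Section 4]{source}.

\xhdr{The search graph}
A node $(s,l,t)$ records a counterfactual state, the number $l\leq k$ of changes made so far and a time $t\leq T-1$.
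Its available actions are $\Acal'=\Acal$ if $l<k$ and $\Acal'=\{a_t\}$ if $l=k$.
Each $a\in\Acal'$ labels an edge with reward $R(s,a)$.
If $t=T-1$, this edge ends at a common goal node.
Otherwise, it ends at $(s_a,l_a,t+1)$, where $s_a=g_S(s,a,u_t)$ and $l_a=l+\mathbf{1}[a\neq a_t]$.
The paths from the root $(s_0,0,0)$ to the goal are precisely the feasible solutions of Eq.~\ref{eq:statement}.

\xhdr{The heuristic function}
Write $C=\max_a C_a$ and $K_t=\max_a K_{a,u_t}$, and let $L_{T-1}=C$ and $L_t=C+L_{t+1}K_t$ for $t<T-1$.
Choose any finite nonempty set of anchors $\Scal_\dagger\subset\Scal$.
The heuristic $\hat V$ is zero at the goal, equals $\max_{a\in\Acal'}R(s,a)$ at $(s,l,T-1)$ and, for $t<T-1$, is given by
\begin{equation}\label{eq:heuristic}
    \hat V(s,l,t)=\max_{a\in\Acal'}\,\min_{z\in\Scal_\dagger}
    \Big\{R(s,a)+\hat V(z,l_a,t+1)+L_{t+1}\norm{z-g_S(s,a,u_t)}\Big\}.
\end{equation}
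The anchor table of~\cite{source} and its extension to other states both follow this recursion.

The $A^*$ algorithm~\cite{astar} keeps a queue of paths from the root, starting with the empty path.
The priority of a path is its total reward plus the value of $\hat V$ at its last node.
In each round, a path of highest priority is removed.
It is returned if it ends at the goal, and is replaced by all its one-edge extensions otherwise.

\begin{theorem}[\cite{source}]\label{thm:consistent}
The heuristic is consistent, that is, $\hat V(v)\geq r+\hat V(v')$ for every edge from $v$ to $v'$ with reward $r$.
Moreover, $A^*$ terminates with an optimal solution of Eq.~\ref{eq:statement}.
\end{theorem}

The reason is that the middle term in Eq.~\ref{eq:heuristic} does not depend on $s$.
The Lipschitz constant of $\hat V$ can therefore be read off the formula, whatever the values at the anchors are.
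In particular, the two inductions of~\cite{source}, which show that the optimal value function is Lipschitz-continuous and that the anchor values bound it from above, can be omitted.

\section{Conclusions}
\label{sec:conclusions}
We have shown that one state variable and a choice of sign suffice to make counterfactually optimal action sequences hard to find, and even to approximate.
Like the original reduction, ours uses large integers and an unrestricted budget.
It thus gives NP-hardness in the weak sense, and it is compatible with the good performance reported in~\cite{source} for small $k$.
A natural next step is to determine which approximation guarantees become possible under assumptions that fit clinical data, such as states confined to a bounded range.

\appendix

\section{Further related work}
\label{app:related}

\xhdr{Signed sums and reachability}
Viewing a partition as a sequence of left and right moves on a line is classical.
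So is adding long moves at both ends, which Hopcroft et al.~\cite{ruler} use to prove that ruler folding is NP-complete.
Our padding adapts that device to suppress intermediate rewards.
Reachability under scalar affine maps is also known to be NP-hard~\cite{fremont,jaax}, and Wu and He~\cite{wu} prove that optimizing a switching sequence of two linear maps is NP-hard when the dimension grows; see~\cite{survey} for a survey of hardness in control.
In those results, the maps are part of the input, whereas here the model is fixed and the observed episode carries the instance.
For the problem of Eq.~\ref{eq:statement} itself, the only earlier hardness proof we know of is the one in~\cite{source}.

\xhdr{Lipschitz envelopes and heuristic search}
The minimum over anchors in Eq.~\ref{eq:heuristic} has the form of the classical McShane--Whitney extension formula~\cite{mcshane}.
The heuristic, and the idea of deriving its consistency from its Lipschitz continuity, are due to~\cite{source}.
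The passage from consistency to optimality is the standard analysis of $A^*$~\cite{astar}, which we include for completeness.

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:hardness}}
The partition problem, which is NP-complete~\cite{karp}, asks whether given positive integers $v_1,\ldots,v_n$ satisfy $\pm v_1\pm\cdots\pm v_n=0$ for some choice of signs.
Let $M=1+v_1+\cdots+v_n$ and
\begin{equation*}
    (w_0,\ldots,w_{n+1})=(M,v_1,\ldots,v_n,M).
\end{equation*}
In the model of Eq.~\ref{eq:model}, take $k=T=n+2$ and the observed episode $a_t=1$, $s_t=w_0+\cdots+w_t$.

Every action sequence is feasible and $u_t=w_{t+1}$, so Eq.~\ref{eq:replay} reads $s'_0=w_0$ and $s'_{t+1}=\pm s'_t+w_{t+1}$, with a free choice of sign.
By induction, the possible values of $s'_t$ are exactly the integers
\begin{equation*}
    \pm w_0\pm\cdots\pm w_{t-1}+w_t,
\end{equation*}
over all choices of signs.
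An integer state earns reward $1$ if it is zero, and reward $0$ otherwise.
For $t\leq n$, we have $|s'_t|\geq M-\sum_i v_i=1$, so nothing is earned.
For $t=n+1$, the possible states are $\sigma$ and $2M+\sigma>0$, where $\sigma$ ranges over the sums $\pm v_1\pm\cdots\pm v_n$.
Hence, the optimal outcome is $1$ if a partition exists and $0$ if not.
Building the episode and evaluating an action sequence both take polynomial time, so an optimal sequence decides the partition instance. \qed

\subsection{Proof of Corollary~\ref{cor:approx}}
Repeat the construction above with $k=T=\lceil (n+2)/\varepsilon\rceil$ and $w_t=0$ for $t>n+1$.
Then $|s'_t|=|s'_{n+1}|$ for all $t\geq n+1$.
Thus, $\mathrm{OPT}=T-n-1>(1-\varepsilon)T$ if a partition exists, and every outcome is $0$ otherwise.
Under either guarantee, the returned sequence has a positive outcome exactly when a partition exists. \qed

\subsection{Proof of Theorem~\ref{thm:consistent}}
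Finite maxima and minima of $L$-Lipschitz functions are $L$-Lipschitz.
As functions of $s$, the three terms in Eq.~\ref{eq:heuristic} have Lipschitz constants $C$, $0$ and $L_{t+1}K_t$, and the sets $\Acal'$ and $\Scal_\dagger$ do not depend on $s$.
So $\hat V(\cdot,l,t)$ is $L_t$-Lipschitz for $t<T-1$.
The same holds for $t=T-1$, where $\hat V$ is a maximum of rewards.
Consequently, for an edge labeled $a$ that leaves $(s,l,t)$ with $t<T-1$, every anchor $z$ satisfies
\begin{equation*}
    \hat V(z,l_a,t+1)+L_{t+1}\norm{z-s_a}\geq \hat V(s_a,l_a,t+1).
\end{equation*}
Substituting into Eq.~\ref{eq:heuristic} gives $\hat V(s,l,t)\geq R(s,a)+\hat V(s_a,l_a,t+1)$.
For edges into the goal, consistency holds by the definition of $\hat V(s,l,T-1)$.

Consistency means that extending a path never raises its priority, and the priority of a path to the goal is its outcome.
At the start of each round, the queue contains a prefix of an optimal path, whose priority is therefore at least the optimal outcome.
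There are finitely many paths from the root and each enters the queue at most once, so a path to the goal is eventually removed.
Having the highest priority, that path is optimal. \qed

\end{document}
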